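\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fwe}{\mathrm{FWE}}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\fnr}{\mathrm{FNR}}
\newcommand{\pfdr}{\mathrm{pFDR}}
\newcommand{\pfnr}{\mathrm{pFNR}}
\newcommand{\mte}{\mathrm{MTE}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{\bf\Large A short proof of asymptotic optimality for sequential FDR and pFDR control with prior information on the number of signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
He and Bartroff showed that the gap and gap-intersection rules of Song and Fellouris are asymptotically optimal for every multiple testing error metric comparable to the familywise error rate, including FDR/FNR and pFDR/pFNR. We give a short, self-contained proof in which one application of Markov's inequality takes the place of renewal theory. When the number~$J$ of hypotheses is fixed, no second moments are needed. When $J$ grows as the error levels $\alpha,\beta$ tend to $0$, the restriction $J=o(|\log(\alpha\wedge\beta)|^{1/4})$ is relaxed to $\log J=o(|\log(\alpha\wedge\beta)|)$, which is sharp for the gap rule. The statement for growing $J$ requires two provisos that are missing from the original, and we show by example that it is false without either of them.
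\end{abstract}

\section{Introduction}

When many hypotheses are tested on data that accumulate over time, a procedure is judged by how long it samples as well as by how often it errs. Some sequential procedures stop each data stream at its own time \citep[e.g.,][]{Bartroff14}, while others stop all streams together \citep[e.g.,][]{De12}. This paper concerns the second kind.

In that setting \citet{Song17} introduced the gap rule, for a known number of false null hypotheses (``signals''), and the gap-intersection rule, for a number known to lie in an interval. They proved that these rules asymptotically minimize the expected sample size subject to bounds $\alpha,\beta$ on the type~1 and~2 familywise error rates (FWEs). \citet[Theorems~3.1 and~4.1]{He21} extended this to all error metrics comparable to FWE, and allowed the number~$J$ of streams to grow.

Their proof imports from Song and Fellouris the error bounds, an information lower bound, and upper bounds on expected sample size. The last of these carry the difficulty. They rest on a renewal-theoretic estimate of the time at which many random walks are simultaneously above their boundaries \citep[see][]{Mei08,Gut09}, and its remainder term leads to the restriction $J=o(|\log(\alpha\wedge\beta)|^{1/4})$. The same estimate and restriction appear in the weighted extension by \citet{Bose25}. For fixed $J$ more is known. Multidimensional first passage times were studied under first moment assumptions by \citet{Farrell64}, \citet{Xing26} treats general prior information assuming only finite information numbers, and \citet{Liu26} obtain second order optimality by comparison with Bayes rules.

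Here we prove the theorems of He and Bartroff from scratch, with one argument for both fixed and growing $J$. Under every configuration of signals, both rules stop by the first time that each of the $J$ log-likelihood ratios, divided by its own drift, exceeds a common level. Since a likelihood ratio has mean one, a variance bound gives these normalized walks a common exponential bound on their lower tails, and a union bound over the streams finishes the job. The only result on stopped sums that we quote is Wald's equation.

Several ingredients are borrowed. The passage from a general metric to FWE is He and Bartroff's. The proofs of error control, and the alternatives used in the lower bound, are Song and Fellouris's. The lower bound is the classical one of \citet{Wald47}, which we derive from the standard variational inequality for Kullback--Leibler information. Bounding a sample size by summing exponential tails goes back to \citet{Chernoff59} and is common in anomaly detection \citep[e.g.,][]{Cohen15}. Our contribution is the reduction to a single passage time, together with a bound on it that is uniform in the streams (Lemma~\ref{lem:up}).

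Parts~(1) and~(2) of both theorems, error control and optimality for fixed $J$, are proved as originally stated. Part~(3), on growing $J$, is false as originally stated. We prove it with two provisos that the original proof uses tacitly, and for a much larger range of $J$.

Section~\ref{sec:setup} gives the notation and the two lemmas. Sections~\ref{sec:m} and~\ref{sec:bds} treat a known and a bounded number of signals, each giving the general theorem and then its consequences for FDR/FNR and pFDR/pFNR. Section~\ref{sec:disc} contains the sharpness statement and the counterexamples.

\section{Set up and summary of the approach}\label{sec:setup}

\subsection{Notation and assumptions}

There are $J\ge2$ independent data streams, indexed by $[J]=\{1,\ldots,J\}$. Stream $j$ has one of two known laws, $P_0^j$ (noise) or $P_1^j$ (signal), which are mutually absolutely continuous on the first $n$ observations for every $n$. Let $\lambda^j(n)$ be the log-likelihood ratio of $P_1^j$ to $P_0^j$ based on those observations. We assume that
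\begin{equation}\label{LLN}
P_0^j\big(\lambda^j(n)\to-\infty\big)=P_1^j\big(\lambda^j(n)\to\infty\big)=1,\qquad j\in[J].
\end{equation}
The ordered statistics are $\lambda^{(1)}(n)\ge\cdots\ge\lambda^{(J)}(n)$, and $p(n)$ is the number that are positive. We write $P_A$ and $E_A$ for probability and expectation when the set of signals is $A\subseteq[J]$.

Let $\sigma_n$ be generated by the first $n$ observations of all streams. A \emph{procedure} $(T,D)$ consists of a $\{\sigma_n\}$-stopping time $T\ge1$ and a $\sigma_T$-measurable set $D\subseteq[J]$ of streams declared to be signals. Events involving $D$ or $\lambda^j(T)$ are understood to include $T<\infty$. With $V=|D\setminus A|$, $W=|A\setminus D|$ and $R=|D|$, put
\begin{align*}
\fwe_{1,A}&=P_A(V\ge1), & \fwe_{2,A}&=P_A(W\ge1),\\
\fdr_A&=E_A\Big(\frac{V}{R\vee1}\Big), & \fnr_A&=E_A\Big(\frac{W}{(J-R)\vee1}\Big),\\
\pfdr_A&=\fdr_A/P_A(R\ge1), & \pfnr_A&=\fnr_A/P_A(R\le J-1),
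\end{align*}
the last two when the denominators are positive. A general \emph{multiple testing error metric} MTE assigns numbers $\mte_{1,A},\mte_{2,A}\in[0,1]$ to each procedure and each $A$. Prior information is expressed by the classes $\mP_{\ell,u}=\{A:\ell\le|A|\le u\}$ and $\mP_m=\mP_{m,m}$, and
\[
\Delta^{\mte}_{\mP}(\alpha,\beta)=\{(T,D):\ \mte_{1,A}\le\alpha\text{ and }\mte_{2,A}\le\beta\text{ for all }A\in\mP\}.
\]

By the \emph{i.i.d.\ case} we mean that the observations within each stream are i.i.d.\ and that the information numbers $I_1^j=E_1^j\lambda^j(1)$ and $I_0^j=-E_0^j\lambda^j(1)$ are positive and finite. Let $v_k^j\le\infty$ be the variance of $\lambda^j(1)$ under $P_k^j$, and let
\[
I_*=\min_{j,k}I_k^j,\qquad \eta_1^A=\min_{i\in A}I_1^i,\qquad \eta_0^A=\min_{j\notin A}I_0^j,
\]
with $\min\emptyset=\infty$. For $A\in\mP_{\ell,u}$ and $x,y\ge0$ define
\begin{equation}\label{LA}
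L_A(x,y)=\max\left\{\frac{x\,\ind\{|A|>\ell\}}{\eta_1^A},\ \frac{y\,\ind\{|A|<u\}}{\eta_0^A},\ \frac{x\vee y}{\eta_0^A+\eta_1^A}\right\}.
\end{equation}
Changing $x$ and $y$ by at most $h$ changes $L_A(x,y)$ by at most $h/I_*$. Throughout,
\[
L=L_A(|\log\alpha|,|\log\beta|)\qquad\text{and}\qquad\kappa=|\log(\alpha\wedge\beta)|.
\]

\subsection{Summary of the approach}

The proofs use one identity and two lemmas. The log-likelihood ratio of $P_A$ to $P_B$ is $\lambda^{A,B}=\sum_{i\in A\setminus B}\lambda^i-\sum_{j\in B\setminus A}\lambda^j$. Summing over the values of $T$ gives Wald's likelihood ratio identity
\begin{equation}\label{wald}
E_A\big(e^{-\lambda^{A,B}(T)}\ind_\Gamma\big)=P_B(\Gamma)\qquad\text{for }\Gamma\in\sigma_T,\ \Gamma\subseteq\{T<\infty\}.
\end{equation}
We need it only when $B$ is one of
\begin{equation}\label{nbrs}
A\setminus\{i\},\qquad A\cup\{j\},\qquad (A\setminus\{i\})\cup\{j\},\qquad\text{where }i\in A,\ j\notin A.
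\end{equation}
For these sets, \eqref{wald} and Markov's inequality show that
\begin{equation}\label{err}
P_A(\lambda^i(T)\le-h),\quad P_A(\lambda^j(T)\ge h),\quad P_A(\lambda^j(T)-\lambda^i(T)\ge h)\quad\text{are all}\le e^{-h}.
\end{equation}
This will give error control. The same three sets account for the three terms of \eqref{LA}.

\begin{lemma}\label{lem:low}
In the i.i.d.\ case, if $\alpha,\beta\in(0,1)$, $A\in\mP_{\ell,u}$ and $(T,D)\in\Delta^{\fwe}_{\mP_{\ell,u}}(\alpha,\beta)$, then
\[
E_A(T)\ge(1-\alpha-\beta)\,L_A(|\log\alpha|,|\log\beta|)-1/I_*.
\]
\end{lemma}

\noindent\textbf{Proof.} We may assume $E_A(T)<\infty$. Wald's equation then states that $E_A\lambda^{A,B}(T)=I^{A,B}E_A(T)$, where $I^{A,B}=E_A\lambda^{A,B}(1)$. In the inequality $x\ge y+1-e^{y-x}$ put $x=\lambda^{A,B}(T)$ and $y=h\ind\{D=A\}$, and take expectations. By \eqref{wald}, $E_Ae^{y-x}\le1+e^hP_B(D=A)$. Hence
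\begin{equation}\label{info}
I^{A,B}E_A(T)\ge h\,P_A(D=A)-1\qquad\text{whenever}\quad P_B(D=A)\le e^{-h}.
\end{equation}
Let $i$ and $j$ attain $\eta_1^A$ and $\eta_0^A$. The three sets $B$ in \eqref{nbrs} then have $I^{A,B}=\eta_1^A$, $\eta_0^A$ and $\eta_0^A+\eta_1^A$, and each exists and lies in $\mP_{\ell,u}$ if the corresponding term of \eqref{LA} is nonzero. Under them the decision $D=A$ makes, respectively, a type~1 error, a type~2 error, and both. So \eqref{info} applies with $h=|\log\alpha|$, $|\log\beta|$ and $\kappa$. Finally, $P_A(D=A)\ge1-\alpha-\beta$.\qed

\bigskip

For the upper bound, both rules will be compared with the time
\[
N_A(t)=\inf\{n\ge1:\ \lambda^i(n)\ge t\eta_1^A\text{ for all }i\in A,\ \ \lambda^j(n)\le-t\eta_0^A\text{ for all }j\notin A\}.
\]

\begin{lemma}\label{lem:up}
In the i.i.d.\ case, for each $\eps\in(0,1)$ there is $\theta>0$ such that
\[
E_AN_A(t)\le1+\frac1{1-\eps}\Big(t+\frac{1+\log J}{\theta}\Big)\qquad\text{for all $A$ and all $t>0$.}
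\]
If $K=1+\max_{j,k}(1+v_k^j)/(I_k^j)^2$ is finite, one may take $\theta=\eps/K$.
\end{lemma}

\noindent\textbf{Proof.} Under $P_A$ consider the $J$ random walks $\lambda^i$, $i\in A$, and $-\lambda^j$, $j\notin A$. Let $Z$ be an increment of one of them and let $I=EZ$. Since $e^{-Z}$ is a likelihood ratio, $Ee^{-Z}=1$. For $0\le s\le1$ and real $z$,
\[
e^{-sz}-1+sz\le s^2e^{-z}+\min\{s|z|,s^2z^2\}.
\]
Indeed, the first term on the right is a bound when $z<0$, by the exponential series, and the second is a bound when $z\ge0$. Taking $s=\theta/I$ with $0<\theta\le I_*$ gives
\[
Ee^{-\theta Z/I}\le1-\theta+\theta r,\qquad\text{where}\quad r=\frac{\theta}{I^2}+E\min\Big\{\frac{|Z|}{I},\frac{\theta Z^2}{I^2}\Big\}.
\]
By dominated convergence, if $\theta$ is small enough then $r\le\eps$ for all $2J$ possible laws of $Z$. If $K<\infty$ then $\theta=\eps/K$ will do, because $r\le\theta K$ and $1/K\le I_*^2/(1+I_*^2)\le I_*$. Thus $Ee^{-\theta Z/I}\le e^{-(1-\eps)\theta}$.

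If $N_A(t)>n\ge1$, then at time $n$ one of the walks is below $t$ times its drift. By Markov's inequality, $P_A(N_A(t)>n)\le Je^{\theta t-(1-\eps)\theta n}$. Therefore
\[
E_AN_A(t)\le1+\int_0^\infty\min\{1,Je^{\theta t-(1-\eps)\theta x}\}\,dx=1+\frac{\theta t+\log J+1}{(1-\eps)\theta},
\]
as claimed.\qed

\section{Number of signals known exactly}\label{sec:m}

Let $m\in[J-1]$. The \emph{gap rule} of \citet{Song17} with threshold $c$ stops at
\[
T_G=\inf\{n\ge1:\ \lambda^{(m)}(n)-\lambda^{(m+1)}(n)\ge c\},
\]
and its decision $D_G$ consists of the $m$ streams with the largest statistics at that time. For the class $\mP_m$, formula \eqref{LA} gives $L=\kappa/(\eta_0^A+\eta_1^A)$.

\subsection{Main result and its application to FDR/FNR and pFDR/pFNR control}

\begin{theorem}\label{thm:gap}
Let $m\in[J-1]$. Suppose that the metric MTE and constants $C_1,C_2>0$ satisfy, for $k=1,2$ and all $A\in\mP_m$,
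\begin{enumerate}[(i)]
\item $\mte_{k,A}\le C_1\fwe_{k,A}$ for the gap rule with any threshold, and
\item $\mte_{k,A}\ge C_2\fwe_{k,A}$ for every procedure.
\end{enumerate}
For $\alpha,\beta\in(0,1)$ let $(T_G^*,D_G^*)$ be the gap rule with
\[
c=|\log((\alpha\wedge\beta)/C_1)|+\log(m(J-m)).
\]
\begin{enumerate}[(1)]
\item The rule stops almost surely and belongs to $\Delta^{\mte}_{\mP_m}(\alpha,\beta)$.
\item In the i.i.d.\ case, for every $A\in\mP_m$, as $\alpha,\beta\to0$,
\[
E_A(T_G^*)\sim L\sim\inf_{(T,D)\in\Delta^{\mte}_{\mP_m}(\alpha,\beta)}E_A(T).
\]
\item These conclusions persist when $J,m,A,C_1,C_2$ depend on $\alpha,\beta$, provided that
\begin{gather}
\text{the $I_k^j$ are bounded away from $0$ and the $v_k^j$ are bounded,}\label{G1}\\
\delta:=\log J+|\log C_1|+|\log C_2|=o(L),\label{G2}\\
(\alpha\vee\beta)/C_2\to0.\label{G3}
\end{gather}
\end{enumerate}
\end{theorem}

In part~(3), \citet{He21} assume \eqref{G1} and
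\begin{equation}\label{HB}
J=o(\kappa^{1/4}),\qquad\log C_1=o(\kappa),\qquad\log C_2^{-1}=o(\kappa).
\end{equation}
Their proof also takes $\eta_0^A+\eta_1^A$ to be bounded, in which case $\kappa=O(L)$ and \eqref{HB} implies \eqref{G2}. It further applies an asymptotic lower bound at the levels $\alpha/C_2$ and $\beta/C_2$, which presupposes \eqref{G3}. These are the two provisos, and Section~\ref{sec:disc} shows that neither can be omitted.

\bigskip

\noindent\textbf{Proof.} Fix $A\in\mP_m$. For part~(1), the rule stops almost surely by \eqref{LLN}. Since $|D_G^*|=|A|$, an error of either type means that there are $j\in D_G^*\setminus A$ and $i\in A\setminus D_G^*$, and then $\lambda^j(T_G^*)-\lambda^i(T_G^*)\ge c$. By \eqref{err}, both FWEs are at most $m(J-m)e^{-c}\le(\alpha\wedge\beta)/C_1$. Now apply~(i).

We prove parts~(2) and~(3) together, noting that \eqref{G2} and \eqref{G3} hold trivially in part~(2). Let $t=c/(\eta_0^A+\eta_1^A)$. At time $N_A(t)$ the statistic of every signal exceeds that of every noise stream by at least $c$. Hence
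\begin{equation}\label{dom}
T_G^*\le N_A(t),\qquad\text{where}\quad t=L+O(\delta).
\end{equation}
Fix $\eps\in(0,1)$. In both parts, $I_*$ and the $\theta$ of Lemma~\ref{lem:up} are bounded away from $0$, and $\delta\ge\log2$. By~(ii), every procedure in $\Delta^{\mte}_{\mP_m}(\alpha,\beta)$ has FWEs at most $\alpha/C_2$ and $\beta/C_2$, which are eventually less than~$1$. Using in turn Lemma~\ref{lem:low} at these levels, part~(1), and \eqref{dom} with Lemma~\ref{lem:up}, we get
\begin{equation}\label{chain}
\Big(1-\frac{\alpha+\beta}{C_2}\Big)L-O(\delta)\ \le\inf_{(T,D)\in\Delta^{\mte}_{\mP_m}(\alpha,\beta)}E_A(T)\ \le\ E_A(T_G^*)\ \le\ \frac{L}{1-\eps}+O(\delta).
\end{equation}
Divide by $L$, let $\alpha,\beta\to0$, and then let $\eps\to0$.\qed

\bigskip

Because $J^{-1}\ind\{V\ge1\}\le V/(R\vee1)\le\ind\{V\ge1\}$, and likewise for $W$, FDR/FNR satisfies (i) and (ii) with $C_1=1$ and $C_2=1/J$. So does pFDR/pFNR, since $\pfdr\ge\fdr$ and $\pfnr\ge\fnr$, with equality for any rule that always has $1\le R\le J-1$. These comparisons, due to \citet{He21}, give the following.

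\begin{corollary}\label{cor:gap}
The gap rule with $c=\kappa+\log(m(J-m))$ controls both FDR/FNR and pFDR/pFNR at levels $\alpha,\beta$ over $\mP_m$, and in the i.i.d.\ case it is asymptotically optimal for each. This remains true when $J,m,A$ vary, provided that \eqref{G1} holds, $\log J=o(L)$, and $J(\alpha\vee\beta)\to0$.
\end{corollary}

\section{Bounds on the number of signals}\label{sec:bds}

Let $0\le\ell<u\le J$. The \emph{gap-intersection rule} of \citet{Song17} with thresholds $a,b,c,d>0$ stops at $T_{GI}=\tau_1\wedge\tau_2\wedge\tau_3$, where
\begin{align*}
\tau_1&=\inf\{n\ge1:\ \lambda^{(\ell+1)}(n)\le-a,\ \ \lambda^{(\ell)}(n)-\lambda^{(\ell+1)}(n)\ge c\},\\
\tau_2&=\inf\{n\ge1:\ \ell\le p(n)\le u,\ \ \lambda^j(n)\notin(-a,b)\text{ for all }j\},\\
\tau_3&=\inf\{n\ge1:\ \lambda^{(u)}(n)\ge b,\ \ \lambda^{(u)}(n)-\lambda^{(u+1)}(n)\ge d\}.
\end{align*}
Its decision $D_{GI}$ consists of the $(p(T_{GI})\vee\ell)\wedge u$ streams with the largest statistics. We set $\lambda^{(0)}=\infty$ and $\lambda^{(J+1)}=-\infty$. (Song and Fellouris instead take $\tau_1=\infty$ if $\ell=0$ and $\tau_3=\infty$ if $u=J$. The rule is the same, since in those cases our condition for $\tau_1$ or $\tau_3$ implies the one for $\tau_2$.) For the class $\mP_{\ell,u}$, formula \eqref{LA} gives
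\[
L=\begin{cases}
\max\{|\log\beta|/\eta_0^A,\ |\log\alpha|/(\eta_0^A+\eta_1^A)\}&\text{if }|A|=\ell,\\
\max\{|\log\beta|/\eta_0^A,\ |\log\alpha|/\eta_1^A\}&\text{if }\ell<|A|<u,\\
\max\{|\log\alpha|/\eta_1^A,\ |\log\beta|/(\eta_0^A+\eta_1^A)\}&\text{if }|A|=u.
\end{cases}
\]

\subsection{Main result and its application to FDR/FNR and pFDR/pFNR control}

\begin{theorem}\label{thm:GI}
Let $0\le\ell<u\le J$. Suppose that the metric MTE and constants $C_1,C_2>0$ satisfy, for $k=1,2$ and all $A\in\mP_{\ell,u}$,
\begin{enumerate}[(i)]
\item $\mte_{k,A}\le C_1\fwe_{k,A}$ for the gap-intersection rule with any thresholds, and
\item $\mte_{k,A}\ge C_2\fwe_{k,A}$ for every procedure.
\end{enumerate}
For $\alpha,\beta\in(0,1)$ let $(T_{GI}^*,D_{GI}^*)$ be the gap-intersection rule with
\begin{align*}
a&=|\log(\beta/C_1)|+\log J, & b&=|\log(\alpha/C_1)|+\log J,\\
c&=|\log(\alpha/C_1)|+\log((J-\ell)J), & d&=|\log(\beta/C_1)|+\log(uJ).
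\end{align*}
\begin{enumerate}[(1)]
\item The rule stops almost surely and belongs to $\Delta^{\mte}_{\mP_{\ell,u}}(\alpha,\beta)$.
\item In the i.i.d.\ case, for every $A\in\mP_{\ell,u}$, as $\alpha,\beta\to0$,
\[
E_A(T_{GI}^*)\sim L\sim\inf_{(T,D)\in\Delta^{\mte}_{\mP_{\ell,u}}(\alpha,\beta)}E_A(T).
\]
\item These conclusions persist when $J,\ell,u,A,C_1,C_2$ depend on $\alpha,\beta$, provided that \eqref{G1}--\eqref{G3} hold.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} Fix $A\in\mP_{\ell,u}$ and write $(T,D)$ for the rule. For part~(1), $\tau_2<\infty$ almost surely by \eqref{LLN}. Suppose that $j\in D\setminus A$. If $T=\tau_2$ or $T=\tau_3$, then $\lambda^j(T)\ge b$. If $T=\tau_1$, then $|D|=\ell\le|A|$, so there is $i\in A\setminus D$, and $\lambda^j(T)-\lambda^i(T)\ge c$. By \eqref{err} and $|A^c|\le J-\ell$,
\[
\fwe_{1,A}\le|A^c|e^{-b}+|A||A^c|e^{-c}\le\frac{\alpha}{C_1}\cdot\frac{|A^c|+|A|}{J}=\frac{\alpha}{C_1}.
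\]
Exchanging the roles of signal and noise, and using $|A|\le u$, gives $\fwe_{2,A}\le|A|e^{-a}+|A||A^c|e^{-d}\le\beta/C_1$. Now apply~(i).

For parts~(2) and~(3), let $t=L_A(c,d)=L+O(\delta)$ and $q=|A|$, and note that $c\ge b$ and $d\ge a$. At time $N_A(t)$ the positive statistics are exactly those of the signals, and \eqref{LA} gives
\[
\lambda^{(q)}\ge b\ \text{ if }q>\ell,\qquad\lambda^{(q+1)}\le-a\ \text{ if }q<u,\qquad\lambda^{(q)}-\lambda^{(q+1)}\ge c\vee d.
\]
So the condition for $\tau_1$, $\tau_2$ or $\tau_3$ is met, according as $q=\ell$, $\ell<q<u$ or $q=u$. Thus $T\le N_A(t)$, which is \eqref{dom} for this rule. The inequalities \eqref{chain} follow as before, with $\mP_{\ell,u}$ and $T_{GI}^*$ in place of $\mP_m$ and $T_G^*$, and they give the result.\qed

\bigskip

Since this rule always has $\ell\le R\le u$, the comparisons preceding Corollary~\ref{cor:gap} apply again.

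\begin{corollary}
The gap-intersection rule of Theorem~\ref{thm:GI} with $C_1=1$ controls FDR/FNR at levels $\alpha,\beta$ over $\mP_{\ell,u}$, and in the i.i.d.\ case it is asymptotically optimal for this metric. If $1\le\ell<u\le J-1$, the same holds for pFDR/pFNR. These statements remain true when $J,\ell,u,A$ vary, provided that \eqref{G1} holds, $\log J=o(L)$, and $J(\alpha\vee\beta)\to0$.
\end{corollary}

\section{Discussion}\label{sec:disc}

Nothing in this section is needed for the proofs above.

\subsection*{Summary and sharpness}

Both theorems reduce to the pathwise bound $T\le N_A(t)$, after which the number of streams costs only $O(\log J)$ observations. Suppose that \eqref{G1} and \eqref{G3} hold, that $\eta_0^A+\eta_1^A$ is bounded, and that $C_1,C_2$ are as in \eqref{HB}. Then the only condition on $J$ in \eqref{G2} is $\log J=o(\kappa)$.

For the gap rule this condition is also necessary. Let $B$ be the third set in \eqref{nbrs}, with $i,j$ attaining $\eta_1^A,\eta_0^A$. On $\{D_G^*=A\}$ we have $\lambda^i(T_G^*)-\lambda^j(T_G^*)\ge c$, so $P_B(D_G^*=A)\le e^{-c}$ by \eqref{err} applied under $P_B$. Since $P_A(D_G^*=A)\to1$, \eqref{info} gives
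\[
(\eta_0^A+\eta_1^A)E_A(T_G^*)\ge(1-o(1))\,c\ge(1-o(1))\big(\kappa+\log(J-1)\big).
\]
Hence $E_A(T_G^*)\sim L$ forces $\log J=o(\kappa)$.

\subsection*{The provisos for growing $J$}

Conditions \eqref{G1} and \eqref{HB} alone do not imply the conclusion of part~(3). In the three examples below, $J\to\infty$, $\alpha=e^{-J^5}$ and $\beta=1/J$. Thus $J=\kappa^{1/5}$, and each example satisfies \eqref{G1} and \eqref{HB}. The first violates only \eqref{G3}, and the other two violate only \eqref{G2}.

\medskip\noindent\emph{A vacuous FWE constraint.} In every stream test $N(0,1)$ against $N(1,1)$, so that $I_k^j=1/2$ and $v_k^j=1$. Take FDR/FNR, with $C_1=1$ and $C_2=1/J$, the class $\mP_1$ or $\mP_{0,1}$, and $A=\{1\}$. The procedure $T=1$, $D=\emptyset$ has $\fdr=0$ and $\fnr\le1/J=\beta$ throughout the class. So the minimal expected sample size is $1$, whereas $L\ge J^5$.

\medskip\noindent\emph{Unbounded information.} Take $\mte=\fwe$ and $C_1=C_2=1$. Let stream $j$ be Bernoulli, with success probability $1/(1+e^{z})$ under noise and $e^z/(1+e^{z})$ under signal, where $z=j^6$. Then
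\[
I_k^j=z\tanh(z/2)\ge j^6\tanh(1/2),\qquad v_k^j=z^2/\cosh^2(z/2)\le4.
\]
For $m=1$ and $A=\{J\}$ we get $L=O(1/J)$, although $T_G^*\ge1$.

\medskip\noindent\emph{No signals.} Take $\mte=\fwe$, $C_1=C_2=1$, the normal streams above, $\ell=0$, $u=J$ and $A=\emptyset$. Here $\eta_1^A=\infty$ and $L=2\log J$. The decision $D_{GI}^*=\emptyset$ requires $\lambda^1(T_{GI}^*)\le-a=-2\log J$. By \eqref{err}, we may apply \eqref{info} with $B=\{1\}$ and $h=a$, which gives $E_A(T_{GI}^*)\ge(2-o(1))L$.

\medskip

In common situations \eqref{G3} costs nothing. It is automatic if $C_2$ is bounded away from $0$. It follows from $|\log C_2|=o(\kappa)$ if $|\log\alpha|$ and $|\log\beta|$ are of the same order. It can also be dropped from Theorem~\ref{thm:gap} if, as in \citet{Song17}, competing procedures must declare exactly $m$ signals. Their two FWEs then coincide, so Lemma~\ref{lem:low} applies with both levels equal to $(\alpha\wedge\beta)/C_2$, which tends to $0$ by \eqref{G1} and \eqref{G2}.

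\end{document}
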